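# Limits of Linear Protocols for Multi-Server Private Linear Transformation with Long Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Private Linear Transformation (PLT), a user computes $L$ linear combinations of $D$ out of $K$ messages replicated on $N\ge2$ servers, and hides the set of these $D$ messages from each server. The coefficient matrix is a uniformly random Maximum Distance Separable (MDS) matrix over $\mathbb F_q$. Let $m=K-D$. For $1\le m\le L$, Kazemi and Sprintson bounded the rate by $1-m/(NL+m)$. We study this regime for $\mathbb F_q$-linear protocols of arbitrary message length. As $q\to\infty$ and then $D\to\infty$, we show that their rate is at most
$$1-\frac{m}{L+N(m+1)}.$$
When $m+1$ divides $L$, we construct a linear protocol whose rate tends to $1-m/(N(m+1))$ as $q\to\infty$. In the same limits, our bounds determine one minus the linear capacity within a factor of 3, and within a factor of 2 when $m+1$ divides $L$. They are asymptotically exact as $L\to\infty$, where replication gives no first-order gain over one server. When $m+1$ divides $L$, they are also asymptotically exact as $N\to\infty$.

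## I. Introduction

### A. Motivation

The PLT problem [2] models a user who applies a linear map, such as a random projection, to a private selection of $D$ out of $K$ stored messages. With one server, the optimal download over large fields is $L+m$ message lengths, where $m=K-D$. Privacy therefore costs $m$ extra messages.

With $N$ non-colluding servers and $m\le L$, the converse of Kazemi and Sprintson [1] requires only $m/N$ extra messages. This saving is attained for $L=D$, where the user retrieves whole messages. Dimensionality reduction lies at the other extreme, with $D$ much larger than $L$. We ask how much of the saving linear protocols can keep there.

### B. Previous and Related Work

The converse in [1] is a reduction from multi-message Private Information Retrieval (PIR) with private side information [4]. It was matched for $N=1$ [2], for $L=D$ [5], and for $L=1$ [1], [3]. The last case uses the private computation scheme of Sun and Jafar [7].

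Esmati and Heidarzadeh [3, Remark 2] obtained the same converse when $L$ divides $m$, and left its tightness open. They also gave the achievable rate $(1+N^{-1}+\dots+N^{-(m+L-1)})^{-1}$. Gholami et al. [8] studied the computation of several combinations with hidden coefficients, and found that capacity within a factor of 2. Their factor refers to the rate, whereas ours refers to its distance from 1.

Our proofs borrow several ideas.

- Exchanging indices in a single server's view is the standard privacy step in PIR converses [6].
- Products of codewords are known to distinguish random codes from Generalized Reed–Solomon (GRS) codes [12]. We combine such products with a classical count of leading monomials.
- Lemma 2 is an averaged, finite analogue of an observation going back to Flanders [11]: over a large field, all matrices in a linear space map the kernel of a maximum-rank member into its image.
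- Our protocol uses super-messages as in [1] and additive masking as in [9], [10]. Its encoding is the inverse of the classical tangential projection of the quadratic Veronese variety.

### C. Main Contributions

We prove a converse for linear protocols with $m\le L$, large $q$ and long support $D$. It allows arbitrary message length, answer lengths that depend on the query, and different super-messages at different servers. We also give a protocol whose super-messages are symmetric matrices.

For large $q$, the two results give the leading term of one minus the linear capacity in two regimes. The parameters that do not grow are held fixed.

| Regime | Lower bound from [1] | True value for linear protocols |
|---|---|---|
| $L\to\infty$, $\ \log D/\log L\to\infty$ | $\dfrac{m}{NL}$ | $\dfrac{m}{L}$ |
| $N,D\to\infty$, $\ m+1$ divides $L$ | $\dfrac{m}{NL}$ | $\dfrac{m}{N(m+1)}$ |

Our converse makes no claim about protocols that are not $\mathbb F_q$-linear.

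## II. Problem Formulation

### A. Basic Notation

Let $[n]=\{1,\dots,n\}$, and let $\mathbb F=\mathbb F_q$ for a prime or prime power $q$. Throughout, $1\le L\le D<K$ and $m=K-D$. Let $\mathbb V$ be the set of $L\times D$ MDS matrices over $\mathbb F$, meaning those in which any $L$ columns are independent.

For $a=(a_1,\dots,a_K)\in(\mathbb F^S)^K$, we call $\phi_j(a)=a_j\in\mathbb F^S$ the $j$th *entry* of $a$. For $\mathcal R\subseteq[K]$, we write $\phi_{\mathcal R}(a)=(a_j)_{j\in\mathcal R}$.

### B. Setup and Assumptions

We use the model of [1]. Every server stores independent uniform messages $X_1,\dots,X_K\in\mathbb F^S$, which are the rows of a matrix $X$. The user holds a uniform $D$-subset $\mathcal W\subset[K]$ and a uniform $V\in\mathbb V$, and demands $Z=VX_{\mathcal W}$. The variables $\mathcal W,V,X$ are independent.

We index the columns of $V$ as $v_j$, $j\in\mathcal W$. The set of *excluded* indices is $\mathcal M=[K]\setminus\mathcal W$.

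Let $h=\binom{L+d-1}{d}$ be the number of monomials of degree $d$ in $L$ variables. We call $V\in\mathbb V$ **$d$-generic** if no nonzero homogeneous polynomial of degree $d$ vanishes on $h$ of its columns. Let $\varepsilon_q$ be the probability that $V$ is not $d$-generic. For fixed $L,D,d$,
$$\varepsilon_q=O(1/q).\tag{1}$$
Indeed, the determinant of the matrix that evaluates the $h$ monomials at $h$ given columns is a nonzero polynomial in the entries of $V$, since its $h!$ terms are distinct monomials. The $L\times L$ minors of $V$ are also nonzero polynomials. By the Schwartz–Zippel lemma, a uniform $L\times D$ matrix is MDS and $d$-generic with probability $1-O(1/q)$. This gives (1).

### C. Privacy and Recoverability Conditions

The user draws queries $Q_1,\dots,Q_N$ from a law depending on $(\mathcal W,V)$, independently of $X$. Server $n$ returns an answer $A_n$ determined by $Q_n$ and $X$.

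**Recoverability:** $Z$ is determined by the answers, the queries, $\mathcal W$ and $V$.

**Joint privacy:** each $Q_n$ is independent of $\mathcal W$.

### D. Problem Statement

The rate of a protocol is $LS\log_2q\,/\sum_nH(A_n)$. A protocol is **linear** if each $A_n$ is a list of $\mathbb F$-linear forms in the $KS$ message symbols, whose number and coefficients are determined by $Q_n$.

Let $C_q^{\rm lin}=C_q^{\rm lin}(N,K,L,D)$ be the supremum of the rates of linear protocols over all $S$. Our goal is to determine the *loss* $1-C_q^{\rm lin}$. For $m\le L$, Theorem 1(i) of [1] states that every protocol has rate at most
$$\Big(1+\frac{m}{LN}\Big)^{-1}=1-\frac{m}{NL+m}.\tag{2}$$

## III. Main Results

Theorem 1 is the converse and Theorem 2 is the achievability result. They are proved in Sections IV and V.

**Theorem 1.** *Let $1\le m\le L$, let $d\ge2$ be an integer, and suppose $D\ge\binom{L+d}{d}$. Put $\tau=1+4L/\sqrt d$. For every $N$ and $q$,*
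$$C_q^{\rm lin}\le 1-\frac{m}{L+N(m+\tau)}+\varepsilon_q .$$

**Remark 1.** The main term is below (2) exactly when $N\tau<(N-1)(L-m)$, and $\tau$ can be taken arbitrarily close to 1 when $D$ is large. Hence, for all $N\ge2$ and $m\le L-3$, linear protocols stay bounded away from (2) once $D$, and then $q$, are large enough.

**Theorem 2.** *Let $N\ge2$, $g=\lfloor L/(m+1)\rfloor$ and $\lambda=g(m+1)/L$. For every $D\ge L$,*
$$\liminf_{q\to\infty}C_q^{\rm lin}\ge\max\Big\{\frac{L}{L+m},\,R\Big\},\qquad 
\frac1R=\frac{\lambda}{1-\frac{m}{N(m+1)}}+\frac{1-\lambda}{1-\frac1N}.$$
*In particular, $R\ge1-1/N$, and $R=1-\frac{m}{N(m+1)}$ if $m+1$ divides $L$.*

For each parameter tuple, let $\Lambda$ be any limit point of $1-C_q^{\rm lin}$ as $q\to\infty$.

**Corollary 1.** *Let $N\ge2$ and $1\le m\le L$.*

*(i) For fixed $N,L,m$, every limit point $\Lambda_\infty$ of $\Lambda$ as $D\to\infty$ satisfies*
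$$\frac{m}{L+N(m+1)}\le\Lambda_\infty\le\frac{m}{\max\{L+m,\,Nm\}}.$$
*The two sides differ by a factor of at most 3. If $m+1$ divides $L$, then $Nm$ can be replaced by $N(m+1)$, and the factor is at most 2.*

*(ii) If $N,m$ are fixed, $L\to\infty$ and $\log D/\log L\to\infty$, then $L\Lambda\to m$.*

*(iii) If $L,m$ are fixed and $N,D\to\infty$ at any relative speed, every limit point of $N\Lambda$ lies in $\big[\frac m{m+1},\,1-\frac gL\big]$. If $m+1$ divides $L$, then $N\Lambda\to\frac m{m+1}$.*

*Proof.* The upper bounds follow from Theorem 2. In (iii) we use $N(1-R)\to1-g/L$.

For the lower bounds, apply Theorem 1 and (1) with $d=\lfloor\log D/\log(L+1)\rfloor$. This choice is allowed because $\binom{L+d}{d}\le(L+1)^d\le D$. In all three cases $d\to\infty$. Thus $\tau\to1$ in (i) and (iii), and $\tau=o(L)$ in (ii). ∎

**Remark 2.** In regime (ii), an optimal linear protocol downloads $m-o(1)$ extra messages, just as with one server. This is asymptotically $N$ times the amount required by (2). For example, take $N=10$, $L=100$ and $m=1$. Bound (2) allows a loss of $1/1001$, whereas $1/120\le\Lambda_\infty\le1/101$.

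**Remark 3.** For large $N$, computing the combinations one at a time has loss about $1/N$ (compare [1, Remark 6]). Bound (2) leaves room to multiply this loss by $m/L$ through joint computation. In regime (iii), with $m+1$ dividing $L$, the best multiplier for linear protocols is exactly $m/(m+1)$.

**Remark 4.** Some lower bound on $D$ is necessary, because the linear protocol of [5] attains (2) at $D=L$. We do not claim that our condition on $D$ is the weakest possible. The distribution of $V$ also matters. GRS matrices with $L\ge3$ have all their columns on a quadric, so our proof says nothing about a user restricted to them.

## IV. Proof of Theorem 1

Apart from a few dimensions, a server's answer in an efficient protocol consists of linear forms in $Z$. For generic $V$, such forms must use nearly the same subspace of symbols in every message of $\mathcal W$. Privacy transfers this property to the excluded messages, where those symbols are unwanted download. We now make this precise.

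### A. Subspaces of the demand space

Identify $a\in(\mathbb F^S)^K$ with the linear form $\sum_j\langle a_j,X_j\rangle$. The linear forms in $Z$ make up the $LS$-dimensional space
$$\mathcal U=\{a:\ \text{for some }\Psi\in\mathbb F^{S\times L},\ a_j=\Psi v_j\text{ for } j\in\mathcal W,\text{ and } a_i=0\text{ for } i\in\mathcal M\}.$$
Since $V$ is MDS, every entry of an element of $\mathcal U$ is a linear combination of its entries at any $L$ given indices of $\mathcal W$.

In this subsection, $\mathcal W$ and a $d$-generic $V$ are fixed. The hypotheses of Theorem 1 give $D\ge h$ and $D\ge\binom{L+2}{2}\ge2L$. For a subspace $\mathcal B\subseteq\mathcal U$, put
$$\rho(\mathcal B)=\frac1D\sum_{j\in\mathcal W}\dim\phi_j(\mathcal B).$$

For a monomial $\mu$ of degree $d$ in $x_1,\dots,x_L$, let $\alpha(\mu)<\beta(\mu)$ be the two smallest indices of variables that divide $\mu$. If only one variable divides $\mu$, set $\beta(\mu)=L+1$.

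**Lemma 1.** *Let $\mathcal B\subseteq\mathcal U$ be a subspace, and let $j_1,\dots,j_L\in\mathcal W$ be distinct. Put*
$$T_k=\{b_{j_k}:\ b\in\mathcal B,\ b_{j_1}=\dots=b_{j_{k-1}}=0\}\quad(k\in[L]),\qquad T_{L+1}=0.$$
*Then*
$$\frac1h\sum_\mu\dim\big(T_{\alpha(\mu)}+T_{\beta(\mu)}\big)\le\rho(\mathcal B).$$

*Proof.* Choose coordinates on $\mathbb F^L$ in which $v_{j_1},\dots,v_{j_L}$ is the standard basis. This preserves $d$-genericity. To $b\in\mathcal B$, associate the vector polynomial $b(x)=\sum_kb_{j_k}x_k$. Then $b(v_j)=b_j$ for all $j\in\mathcal W$.

Let $\mathcal F$ be the span of all products $\nu(x)b(x)$, where $b\in\mathcal B$ and $\nu$ is a monomial of degree $d-1$. We bound $\dim\mathcal F$ from both sides.

The value at $v_j$ of any element of $\mathcal F$ lies in $\phi_j(\mathcal B)$. By $d$-genericity, an element of $\mathcal F$ is determined by its values at any $h$ columns. Averaging over all sets of $h$ columns gives $\dim\mathcal F\le h\rho(\mathcal B)$.

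Next, order the monomials lexicographically with $x_1>\dots>x_L$. Let $\mathcal L_\mu\subseteq\mathbb F^S$ be the space of coefficients of $\mu$ in those elements of $\mathcal F$ that contain no larger monomial. Gaussian elimination gives $\dim\mathcal F=\sum_\mu\dim\mathcal L_\mu$.

Suppose $x_k$ divides $\mu$, and $b\in\mathcal B$ vanishes at $j_1,\dots,j_{k-1}$. Then $(\mu/x_k)\,b(x)$ equals $b_{j_k}\mu$ plus smaller terms. Hence $T_k\subseteq\mathcal L_\mu$, and therefore $T_{\alpha(\mu)}+T_{\beta(\mu)}\subseteq\mathcal L_\mu$. Comparing the two bounds proves the lemma. ∎

**Lemma 2.** *For a subspace $\mathcal B\subseteq\mathcal U$ and $j\in\mathcal W$, let*
$$\mathcal B^{[j]}=\{b\in\mathcal B:\ b_j=0,\text{ and every entry of }b\text{ lies in }\phi_j(\mathcal B)\}.$$
*Then*
$$\frac1D\sum_{j\in\mathcal W}\dim\big(\mathcal B/\mathcal B^{[j]}\big)\le\tau\,\rho(\mathcal B).$$

*Proof.* Write $\rho=\rho(\mathcal B)$. Let $j_1,\dots,j_D$ be a uniformly random ordering of $\mathcal W$. Let $\mathcal B_t$ be the subspace of $\mathcal B$ that vanishes at $j_1,\dots,j_t$. Define
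$$T_t=\phi_{j_t}(\mathcal B_{t-1}),\qquad\delta_t=\mathbb E\dim T_t,\qquad\xi_t=\mathbb E\dim(T_{t+1}+T_{t+2})-\delta_{t+1}.$$
Then $\delta_t\le\rho$ and $\xi_t\ge0$. Since $\mathcal B_L=0$, we have $T_t=0$ for $t>L$, and $\xi_{L-1}=0$.

*Part 1: the numbers $\xi_t$ have a small sum.* Let $(\alpha,\beta)$ come from a uniform monomial of degree $d$, independent of the ordering. Fix $0\le t<L$, and apply Lemma 1 to $\mathcal B_t$ and the indices $j_{t+1},\dots,j_{t+L}$. This gives
$$\mathbb E\dim(T_{t+\alpha}+T_{t+\beta})\le\mathbb E\,\rho(\mathcal B_t)=\frac{D-t}{D}\,\delta_{t+1}\le\delta_{t+1}.\tag{3}$$

For fixed $\alpha<\beta$, we have $t+\beta\le2L\le D$, so we may define
$$T'=\phi_{j_{t+\alpha}}(\mathcal B_t),\qquad T''=\phi_{j_{t+\beta}}\big(\mathcal B_t\cap\ker\phi_{j_{t+\alpha}}\big).$$
These spaces contain $T_{t+\alpha}$ and $T_{t+\beta}$, respectively. Hence
$$\dim(T'+T'')\le\dim(T_{t+\alpha}+T_{t+\beta})+\dim(T'/T_{t+\alpha})+\dim(T''/T_{t+\beta}).$$
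By symmetry of the ordering, $(T',T'')$ has the same law as $(T_{t+1},T_{t+2})$. Taking expectations and using (3),
$$\xi_t\le\mathbb E\big[(\delta_{t+1}-\delta_{t+\alpha})+(\delta_{t+2}-\delta_{t+\beta})\big].$$
The sum over $t$ telescopes:
$$\sum_{t=0}^{L-1}\xi_t\le\mathbb E\Big[\sum_{k=1}^{\alpha-1}\delta_k+\sum_{k=2}^{\beta-1}\delta_k\Big]\le\rho\,\mathbb E[(\alpha-1)+(\beta-2)].$$

To evaluate this mean, encode a monomial as an arrangement of $d$ stars and $L-1$ bars. Then $\alpha-1$ counts the bars before the first star, so $\mathbb E[\alpha-1]=(L-1)/(d+1)$.

For $r<k\le L$, renaming $x_r$ as $x_k$ is a bijection from the monomials with $\alpha=r$ and $\beta>k$ to those with $\alpha=k$. Summing over $r<k$ gives
$$\mathbb E[\beta-\alpha-1]=\sum_k(k-1)\,\mathbb P(\alpha=k)=\mathbb E[\alpha-1].$$
Since $(\alpha-1)+(\beta-2)=2(\alpha-1)+(\beta-\alpha-1)$, we conclude that
$$\sum_{t=0}^{L-1}\xi_t\le\frac{3(L-1)}{d+1}\,\rho.\tag{4}$$

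*Part 2: one small $\xi_t$ suffices.* Fix $0\le t<L$ and put $j=j_{t+1}$, which is uniform on $\mathcal W$. Consider the elements $b\in\mathcal B_{t+1}$ that satisfy
$$b_{j_k}\in T_{t+1}\qquad\text{for }t+2\le k\le L.\tag{5}$$
Their entries at $j_1,\dots,j_L$ lie in $T_{t+1}$, and hence so do all their entries. They vanish at $j$, and $T_{t+1}\subseteq\phi_j(\mathcal B)$. Thus they belong to $\mathcal B^{[j]}$.

The mean codimension of $\mathcal B_{t+1}$ in $\mathcal B$ is $\delta_1+\dots+\delta_{t+1}\le(t+1)\rho$. Inside $\mathcal B_{t+1}$, the condition with index $k$ in (5) has codimension
$$\dim\big(\phi_{j_k}(\mathcal B_{t+1})+T_{t+1}\big)-\dim T_{t+1},$$
whose mean is $\xi_t$ by symmetry. Therefore
$$\mathbb E\dim\big(\mathcal B/\mathcal B^{[j]}\big)\le(t+1)\rho+(L-1)\xi_t.\tag{6}$$

Let $y=(L-1)\sqrt{3/(d+1)}$ and $u=\lfloor y\rfloor+1$. If $u\ge L$, take $t=L-1$, and the right side of (6) is at most $u\rho$. Otherwise, by (4), some $t<u$ has $(L-1)\xi_t\le y^2\rho/u\le y\rho$. In both cases, (6) is at most $(1+2y)\rho\le\tau\rho$. ∎

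### B. Converse proof

Fix a linear protocol. Let $\mathcal A_n\subseteq(\mathbb F^S)^K$ be the span of the forms returned by server $n$, and let $\mathcal A=\sum_n\mathcal A_n$.

Given the queries and $(\mathcal W,V)$, a form outside $\mathcal A$ is independent of the answers. Recoverability therefore implies $\mathcal U\subseteq\mathcal A$. Put
$$c=\mathbb E\dim(\mathcal A/\mathcal U).$$
Since $H(A_n)\ge H(A_n\mid Q_n)=\mathbb E[\dim\mathcal A_n]\log_2q$, we have
$$\text{rate}\le\frac{LS}{LS+c}.\tag{7}$$

For an $(m-1)$-subset $\mathcal R\subset[K]$ and an index $k\notin\mathcal R$, define
$$I_n(\mathcal R,k)=\phi_k(\mathcal A_n\cap\ker\phi_{\mathcal R}),$$
$$\mathcal N_n(\mathcal R,k)=\{a\in\mathcal A_n\cap\ker\phi_{\mathcal R\cup\{k\}}:\ \text{every entry of }a\text{ lies in }I_n(\mathcal R,k)\}.$$
Let $\gamma_n(\mathcal R,k)$ be the codimension of $\mathcal N_n(\mathcal R,k)$ in $\mathcal A_n$. All three objects are functions of $(Q_n,\mathcal R,k)$ alone.

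Using fresh randomness, draw $i$ uniformly from $\mathcal M$ and $j$ uniformly from $\mathcal W$, and set $\mathcal R=\mathcal M\setminus\{i\}$. By privacy, $(\mathcal W,i,j)$ is independent of $Q_n$. Each of $(\mathcal R,i)$ and $(\mathcal R,j)$ is uniform on the pairs formed by an $(m-1)$-set and an index outside it. Hence
$$(Q_n,\mathcal R,i)\ \text{ and }\ (Q_n,\mathcal R,j)\ \text{ have the same law.}\tag{8}$$

*Step 1: the excluded messages.* For $k\in\mathcal M$, let $J_k=\sum_nI_n(\mathcal M\setminus\{k\},k)$, and put $\sigma=\mathbb E\dim J_i$. The space $\phi_{\mathcal M}(\mathcal A)$ contains $\bigoplus_{k\in\mathcal M}J_k$, and $\phi_{\mathcal M}$ vanishes on $\mathcal U$. Thus
$$m\sigma\le\mathbb E\dim\phi_{\mathcal M}(\mathcal A)\le c.\tag{9}$$

*Step 2: one server.* Let $\mathcal B=\mathcal A_n\cap\mathcal U$. Its codimension in $\mathcal A_n$ is at most $\dim(\mathcal A/\mathcal U)$. Its elements vanish on $\mathcal R$, so
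$$\phi_j(\mathcal B)\subseteq I_n(\mathcal R,j),\qquad\mathcal B^{[j]}\subseteq\mathcal N_n(\mathcal R,j).$$

Condition on $\mathcal W$, $V$, $i$ and the queries. The index $j$ remains uniform on $\mathcal W$. If $V$ is $d$-generic, apply Lemma 2. Otherwise, use $\dim\mathcal B\le LS$. We obtain
$$\mathbb E\,\gamma_n(\mathcal R,j)\le c+\tau\,\mathbb E\dim I_n(\mathcal R,j)+\varepsilon_qLS.$$
By (8), we may replace $j$ by $i$ on both sides. Since $I_n(\mathcal R,i)\subseteq J_i$,
$$\mathbb E\,\gamma_n(\mathcal R,i)\le c+\tau\sigma+\varepsilon_qLS.\tag{10}$$

*Step 3: all servers.* Consider the linear map
$$\pi(a)=\big(\phi_{\mathcal M}(a),\ (a_k\bmod J_i)_{k\in\mathcal W}\big).$$
It vanishes on every $\mathcal N_n(\mathcal R,i)$, so $\dim\pi(\mathcal A)\le\sum_n\gamma_n(\mathcal R,i)$.

Since $V$ has rank $L$, the subspace $\pi(\mathcal U)\subseteq\pi(\mathcal A)$ has dimension $L(S-\dim J_i)$. Its elements have first component zero. Hence
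$$\dim\pi(\mathcal A)\ge L(S-\dim J_i)+\dim\phi_{\mathcal M}(\mathcal A).$$
Taking expectations and using (9) and (10),
$$LS-L\sigma+m\sigma\le N(c+\tau\sigma+\varepsilon_qLS).$$

Put $\Gamma=L+N(m+\tau)$. Since $L\ge m$ and $\sigma\le c/m$,
$$(1-N\varepsilon_q)LS\le Nc+(L-m+N\tau)\sigma\le\frac{\Gamma-m}{m}\,c.$$
The number $z=m/(\Gamma-m)$ is at most $1/N$, so $c/(LS)\ge z-\varepsilon_q$. The function $1/(1+x)$ is decreasing and 1-Lipschitz on $x\ge0$. By (7), the rate is at most
$$\frac1{1+z}+\varepsilon_q=1-\frac m\Gamma+\varepsilon_q.\qquad∎$$

## V. Proof of Theorem 2

### A. Obtaining exact privacy

It is convenient to generate the coefficient matrix together with the queries. The following lemma turns such an experiment into a protocol for a user who is given $V$.

**Lemma 3.** *Let $N\ge2$. Suppose that, for each $\mathcal W$, an experiment produces an $L\times D$ matrix $\tilde V$ and linear queries $\tilde Q_1,\dots,\tilde Q_N$, whose answers have fixed lengths totalling $\Omega$ symbols. Suppose there is an event $\mathcal E$ such that:*

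*(a) neither the law of any single $\tilde Q_n$ nor $\eta=1-\mathbb P(\mathcal E)$ depends on $\mathcal W$;*

*(b) on $\mathcal E$, the matrix $\tilde V$ is MDS and $\tilde VX_{\mathcal W}$ is a linear function of the answers;*

*(c) $\mathbb P(\mathcal E,\tilde V=V)\le q^{-LD}$ for every $V\in\mathbb V$.*

*Then there is a linear PLT protocol of rate at least*
$$\frac{LS}{\Omega+\eta NKS+N/\log_2q}.$$

*Proof.* Given $(\mathcal W,V)$, the user enters *normal mode* with probability
$$\frac{|\mathbb V|\,\mathbb P(\mathcal E,\tilde V=V)}{1+\eta},$$
which is at most 1 by (c). In this mode, the queries are drawn from the experiment conditioned on $\mathcal E$ and $\tilde V=V$.

Otherwise, the queries are drawn from the experiment conditioned on the complement of $\mathcal E$. A fair coin then selects either server 1 or all of the servers $2,\dots,N$. The queries of the selected servers are replaced by a request for the whole database. Recoverability holds in both modes.

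Fix $\mathcal W$ and average over $V$. Normal mode has probability $(1-\eta)/(1+\eta)$, and in it the queries have their law conditioned on $\mathcal E$. Outside normal mode, server $n$ receives a query conditioned on the complement of $\mathcal E$, or the request for the database. Each of these two cases has overall probability $\eta/(1+\eta)$.

Altogether, server $n$ receives an unconditioned sample of $\tilde Q_n$ with probability $1/(1+\eta)$, and otherwise the request for the database. By (a), joint privacy holds exactly.

The mean download is at most $\Omega+\eta NKS$ symbols. Each answer has at most two possible lengths, which adds at most one bit to its entropy. ∎

### B. Achievability proof

We first recover the rate $L/(L+m)$ by the code extension idea of [2]. Send a uniform $(L+m)\times K$ matrix $G$ to server 1, which returns $GX$. The other servers return nothing.

From the $m$ columns $G_{\mathcal M}$ alone, choose an $L\times(L+m)$ matrix $P$ of rank $L$ with $PG_{\mathcal M}=0$. Then $\tilde V=PG_{\mathcal W}$ is uniform, and $PGX=\tilde VX_{\mathcal W}$. Let $\mathcal E$ be the event that $\tilde V$ is MDS. Lemma 3 applies with $\eta=O(1/q)$, and the rate tends to $L/(L+m)$.

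It remains to achieve $R$.

**Symmetric Matrix protocol.** Put $\ell=m+1$, $S_0=\ell(N-1)+1$ and $S=(N-1)S_0$. Divide the $L$ rows into $g$ groups of $\ell$ rows and $L-g\ell$ leftover rows. Let $\mathbb G$ be the set of symmetric $\ell\times\ell$ matrices of rank at most one.

The protocol is obtained by applying Lemma 3 to the following experiment. Steps 1–3 are run independently for each group. They treat $S_0$ symbols of each message, and the same queries are applied to all $N-1$ blocks of that size. The symbols in a block are labeled by $0$ and by the pairs $(n,r)$ with $2\le n\le N$ and $r\in[\ell]$.

***Step 1:*** Draw $G_1,\dots,G_K$ independently and uniformly from $\mathbb G$. The $m$ matrices $G_i$, $i\in\mathcal M$, have a nonzero common kernel because $m<\ell$. Draw a uniform nonzero vector $p$ from this kernel. On the rows of this group, column $j\in\mathcal W$ of $\tilde V$ is $G_jp$.

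***Step 2:*** For every label $s\ne0$, draw an independent uniform matrix $\Theta_s\in\mathbb F^{\ell\times\ell}$. Set $\Theta_s^{(n)}=\Theta_s$, except that
$$\Theta^{(n)}_{(n,r)}=\Theta_{(n,r)}+p\,e_r^\top\qquad(2\le n\le N,\ r\in[\ell]),$$
where $e_r$ is the $r$th unit vector. Send $G_1,\dots,G_K$ and $(\Theta_s^{(n)})_{s\neq0}$ to server $n$.

***Step 3:*** Server $n$ forms the symmetric super-messages $Y_s=\sum_{j=1}^KX_{j,s}G_j$. It returns the $\ell\times\ell$ matrix
$$A_n=Y_0+\sum_{s\ne0}Y_s\Theta_s^{(n)}.$$

***Step 4:*** Draw each leftover row of $\tilde V$ independently and uniformly, and extend it by zeros to a row $w\in\mathbb F^K$. Handle it by additive masking, as follows. Draw fresh uniform rows $\theta_2,\dots,\theta_N\in\mathbb F^K$. For each block of $N-1$ columns $x_2,\dots,x_N$ of $X$, server 1 returns $\sum_s\theta_sx_s$. Server $n\ge2$ does the same with $\theta_n+w$ in place of $\theta_n$.

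**Example 1.** Let $N=2$, $K=4$, $D=3$, $L=2$ and $q=5$. Suppose the demand is $X_1+X_2+X_3$ and $X_2+2X_3$. One outcome of Step 1 that gives this demand is $p=(1,1)^\top$ and
$$G_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad G_2=\begin{pmatrix}3&3\\3&3\end{pmatrix},\quad G_3=\begin{pmatrix}2&4\\4&3\end{pmatrix},\quad G_4=\begin{pmatrix}1&4\\4&1\end{pmatrix}.$$
The vectors $G_jp$ are $(1,0)^\top$, $(1,1)^\top$, $(1,2)^\top$ and $0$. The same matrices with $p=(0,1)^\top$ would give a demand on $\{2,3,4\}$.

Each message has three symbols, and each server returns a $2\times2$ matrix. The difference $A_2-A_1$ gives four demanded symbols, and $A_1^\top p$ then gives the other two. The user obtains 6 symbols from 8, whereas the single-server scheme downloads 9.

**Lemma 4.** *The Symmetric Matrix protocol is a linear PLT protocol, and its rate is at least $R-o(1)$ as $q\to\infty$.*

*Proof.* Let $\mathcal E$ be the event that $\tilde V$ is MDS and that $G_jp\ne0$ for every group and every $j\in\mathcal W$. We check the conditions of Lemma 3.

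*Condition (a).* In each server's query, the matrices $G_j$ are independent and uniform on $\mathbb G$. Given all $G_j$, $p$ and $w$, the masks seen by that server are uniform. The law of its query therefore does not depend on $\mathcal W$. By symmetry, neither does $\eta$.

*Condition (b).* Since $G_ip=0$ for $i\in\mathcal M$, the demanded vector of a group at symbol $s$ is
$$Z_s=\sum_{j\in\mathcal W}X_{j,s}\,G_jp=Y_sp.$$
For $n\ge2$,
$$A_n-A_1=\sum_{r=1}^{\ell}Z_{(n,r)}\,e_r^\top,$$
which reveals every $Z_s$ with $s\ne0$. Because each $Y_s$ is symmetric,
$$A_1^\top p=Z_0+\sum_{s\ne0}\Theta_s^\top Z_s.$$
This reveals $Z_0$ with no further download. For a leftover row, the answers of servers $n$ and 1 differ by $wx_n$, as required.

*Condition (c).* The nonzero elements of $\mathbb G$ are the matrices $\kappa ff^\top$ with $\kappa\in\mathbb F\setminus\{0\}$ and $f\in\mathbb F^\ell\setminus\{0\}$. Each line in $\mathbb F^\ell$ gives $q-1$ of them, so $|\mathbb G|=q^\ell$.

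Fix $p\ne0$. By the same count applied to $p^\perp$, exactly $q^{\ell-1}$ elements of $\mathbb G$ satisfy $Gp=0$. If instead $G=\kappa ff^\top$ and $Gp=v\ne0$, then $p^\top v=\kappa(f^\top p)^2\ne0$ and
$$G=\frac{vv^\top}{p^\top v}.$$
Thus, for uniform $G\in\mathbb G$, the vector $Gp$ is zero with probability $1/q$. It takes each nonzero value with probability at most $q^{-\ell}$.

The matrices $G_j$, $j\in\mathcal W$, are independent of $p$. Multiplying over columns, groups and leftover rows, every $L\times D$ matrix $V$ satisfies
$$\mathbb P(\tilde V=V\text{ and all }G_jp\ne0,\ j\in\mathcal W)\le q^{-LD}.$$
This proves (c). Summing the same inequality over the non-MDS matrices gives
$$\eta\le\frac{gD}{q}+\big(1-|\mathbb V|\,q^{-LD}\big)=O(1/q).$$

*Rate.* For each block, a group downloads $N\ell^2$ symbols and recovers $\ell S_0$. The ratio of recovered to downloaded symbols is
$$\frac{\ell(N-1)+1}{N\ell}=1-\frac{m}{N(m+1)}.$$
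For a leftover row, the ratio is $1-1/N$. The groups contain a fraction $\lambda$ of the rows, so $\Omega=LS/R$. Lemma 3 now gives the claimed rate, which completes the proof of Theorem 2. ∎
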